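# A Dichotomy for Hamilton-Jacobi Reachability of Decoupled Scalar Subsystems under Coupled Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hamilton-Jacobi (HJ) reachability certifies what a controlled system can achieve against a worst-case opponent, at a cost that is exponential in the state dimension. Decoupled dynamics remove this cost for a product target at a fixed final time. However, requirements such as spacing, right of way and simultaneous arrival tie the subsystems together again. We determine which couplings are affordable in finite-horizon differential games with $N$ decoupled, nonlinear, scalar subsystems.

Suppose that the sublevel sets of the target and constraint functions are closed under the coordinatewise median, as they are for any collection of convex or monotone pairwise constraints. Then the value function is exactly a maximum of two-dimensional functions, which are characterized by a closed system of HJ inequalities. For fixed horizon, domain, speed bound and Lipschitz bounds, it can be computed to accuracy $\epsilon$ in $O(N^3\epsilon^{-7})$ operations. The reachable tube of a box also has an exact two-dimensional representation, computable at the same cost.

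We then prove a dichotomy. Fix a finite library of rational piecewise affine constraints that contains $x\le y$ and may be applied after monotone rescaling of each coordinate. If the library is closed under one of three order statistics, there is an exact reduction to bounded dimension and a polynomial-time algorithm. Otherwise, projections of bounded dimension do not determine the reachable sets, and approximating the value is PSPACE-complete. With nonlinear planar subsystems, the constraint $x\le y$ alone is PSPACE-hard.

## I. Introduction

Differential games are a standard model for systems that must meet a specification in spite of disturbances or uncooperative agents. Many such systems consist of simple units that move independently, such as vehicles on fixed routes or the axes of a machine. Their analysis is difficult because the specification concerns all the units at once.

In a reachability problem, Player 2 tries to bring the state to a target, possibly while respecting state constraints, and Player 1 opposes this. The winning initial states form the backward reachable *set* if the arrival time is prescribed, and the backward reachable *tube* if it is free. Both are described by viscosity solutions of HJ equations [1]–[3]. Solving these equations on a grid takes time exponential in the dimension.

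Several methods reduce this cost. Projection methods [4], [5] solve low-dimensional equations and return conservative approximations. Hopf-type formulas [6] avoid grids under convexity assumptions. Targets and tasks can sometimes be split into simpler ones on the same state space [7], [8], and Helly's theorem bounds the number of relevant pursuers in certain convex simple-motion games [9].

Chen and Tomlin [10] proposed solving one equation per subsystem when the dynamics are decoupled and the target is a product. This is exact at a fixed time, and [11] extends it to subsystems with common states. For tubes, the reconstruction in [10] is in general only an upper bound on the value. Additional conditions are attached to this step in [11], and Section IV gives an example in which it fails. Neither work treats general constraints between subsystems.

This paper settles the question of exact and efficient reachability for scalar subsystems, in the following sense.

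1. If the target and constraints are closed under an order statistic, such as the median, the $N$-dimensional equation reduces exactly to a system of fixed dimension (Theorem 1). Neither convexity nor sparsity is needed.
2. The tube of a box is determined exactly by its two-dimensional projections (Theorem 2).
3. In both cases the value can be approximated in time polynomial in $N$ and $1/\epsilon$, for fixed horizon and bounds on the data (Theorem 3).
4. For finite rational piecewise affine libraries that contain $x\le y$ and are used with monotone rescalings, every remaining case is PSPACE-complete (Theorem 4). Unless P = PSPACE, such a library can therefore be solved efficiently precisely when projection to bounded dimension is exact. Planar subsystems are already hard for the smallest library (Corollary 1).

The algebraic tools come from constraint satisfaction. Lemmas 1 and 2 are versions of theorems of Baker and Pixley [12] and of Jeavons, Cohen and Cooper [13]. Related polynomial algorithms exist for quantified constraints on finite domains [14] and for temporal networks with uncertain durations [15]. Theorem 4 is modeled on the classifications in [16], [17], but its boundary is different. Horn clauses are tractable there, and remain so under Boolean quantifiers [18], whereas here they are the source of hardness.

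## II. Problem Formulation

Consider the state $z=(x_1,\dots,x_N)\in\mathbb R^N$ with decoupled dynamics
$$\dot x_i=f_i(x_i,u_i,d_i),\qquad i=1,\dots,N. \tag{1}$$
Player 1 chooses measurable controls $u_i(\cdot)$ with values in compact sets $\mathcal U_i$. Player 2 chooses $d_i(\cdot)$ with values in compact sets $\mathcal D_i$, using a nonanticipative strategy $\gamma:u(\cdot)\mapsto d(\cdot)$. Each $d_i$ may depend on all components of $u$. Each $f_i$ is uniformly continuous, bounded by $M$, and $L$-Lipschitz in $x_i$.

The target $\{l\le0\}$ and the state constraint $\{g\le 0\}$ are given by bounded functions that are $\Lambda$-Lipschitz in the maximum norm. Let $t\in[0,T]$ denote the time to go, and let $\xi$ be the trajectory from $z$ under $u$ and $\gamma[u]$. Define
$$V(t,z)=\inf_\gamma\sup_u\max\Big\{l(\xi(t)),\ \max_{s\le t}g(\xi(s))\Big\},\qquad \bar V(t,z)=\inf_\gamma\sup_u\min_{s\le t}l(\xi(s)).$$
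Both functions are bounded and Lipschitz, with constant $\Lambda e^{LT}$ in $z$. We call their zero sublevel sets the reachable set and the reachable tube. These are exactly the winning sets of Player 2 when each $f_i(x_i,u_i,\mathcal D_i)$ is convex [19].

For $S\subseteq\{1,\dots,N\}$, the *projection* of a bounded function $\phi$ is
$$\phi_S(x_S)=\inf\{\phi(y): y_S=x_S\}.$$

**Definition 1.** Let $k\ge2$. An *inner order statistic* $\mu:\mathbb R^{k+1}\to\mathbb R$ returns the $j$th smallest of its arguments, for a fixed $j$ with $2\le j\le k$. It acts on vectors coordinatewise. A function $\phi$ is *$\mu$-closed* if
$$\phi(\mu(z^0,\dots,z^k))\le\max_a\phi(z^a)\quad\text{for all }z^0,\dots,z^k.$$

For $k=2$, $\mu$ is the median. We use two properties of $\mu$.

- **(P1)** It is Lipschitz and nondecreasing, returns one of its arguments, and commutes with nondecreasing maps.
- **(P2)** If all but at most one of its arguments lie in an interval, so does its value.

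Closedness is preserved by maxima, pointwise limits, projections, and nondecreasing changes of the individual coordinates. We assume $N\ge k$, adding idle components if necessary. Unless stated otherwise, $S$ ranges over the index sets of size $k$.

**Remark 1.** A function of two variables that is monotone in each is median-closed. Indeed, the median commutes with reflections, so we may take the function to be nondecreasing. Among three points, two are at or above the median in each coordinate, so one of them dominates the median. Closed convex sets are intersections of half-planes, so continuous quasiconvex functions of two variables are median-closed too. Hence so is any maximum of pairwise terms $\phi_{ij}(x_i,x_j)$ of these two kinds.

## III. Solution

### A. HJ Reachability: Full Formulation

The Hamiltonian of (1) is $\sum_iH_i(x_i,p_i)$, where
$$H_i(x_i,p_i)=\max_{u_i}\min_{d_i}p_if_i(x_i,u_i,d_i).$$
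In general it is neither convex nor concave in $p$. Write $\mathcal S_\tau\phi(z)=\inf_\gamma\sup_u\phi(\xi(\tau))$. The dynamic programming principle [2], [3] gives
$$\mathcal S_\tau V(t,\cdot)\ \le\ V(t+\tau,\cdot)\ \le\ \max\{g+\Lambda M\tau,\ \mathcal S_\tau V(t,\cdot)\}. \tag{2}$$

For a constant control $u$, let $\mathcal R_\tau(z,u)$ be the set of endpoints $\xi(\tau)$ over all $d(\cdot)$. This set is a product of intervals. The components are independent, and switching between two controls at a variable time moves the endpoint continuously.

For a bounded Lipschitz function $W$ on $[0,T]\times\mathbb R^N$, the following are equivalent.

- **(i)** $D_tW\ge\sum_iH_i(x_i,D_{x_i}W)$ in the viscosity sense.
- **(ii)** $W(t+\tau,\cdot)\ge\mathcal S_\tau W(t,\cdot)$ for all $t,\tau$.
- **(iii)** $W(t+\tau,z)\ge\inf_{\mathcal R_\tau(z,u)}W(t,\cdot)$ for all $t,\tau,z$ and all constant $u$.

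Here (i) implies (ii) by the comparison principle, because $\mathcal S_\tau\phi$ is the viscosity solution with initial data $\phi$ [2]. Clearly (ii) implies (iii). Finally, let a smooth $\psi$ touch $W$ from below. Inserting $\psi$ in (iii) and letting $\tau\to0$ gives $D_t\psi\ge\min_dD_z\psi\cdot f$ at the touching point for every $u$, which is (i).

### B. HJ Reachability: Projected Formulation

The first two lemmas concern bounded functions on $X^N$, where $X$ is $\mathbb R$ or a finite subset of $\mathbb R$.

**Lemma 1.** If $\phi$ is $\mu$-closed and $J=\prod_iJ_i$ is a product of nonempty intervals of $X$, then
$$\inf_J\phi=\max_S\inf_{J_S}\phi_S .$$
In particular, $\phi=\max_S\phi_S$.

*Proof.* For any index set $U$, let $m(U)=\inf\{\phi(y):y_i\in J_i\text{ for }i\in U\}$. This quantity increases with $U$. If $|U|>k$, choose distinct $i_0,\dots,i_k\in U$ and near-minimizers $y^a$ for $m(U\setminus i_a)$. By (P2), $\mu(y^0,\dots,y^k)$ is admissible for $m(U)$. Hence $m(U)\le\max_am(U\setminus i_a)$, and induction on $|U|$ completes the proof. ∎

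Given a family of functions $W^S(x_S)$, write $W^U=\max_{S\subseteq U}W^S$ for $|U|\ge k$. We call the family *consistent* if
$$W^S(x_S)\ge\inf_{x_j}W^{S\cup j}(x_S,x_j)\qquad\text{for all } S \text{ and } j\notin S. \tag{3}$$
The projections of any function are consistent. For closed functions the converse holds.

**Lemma 2.** A consistent family of $\mu$-closed functions is the family of projections of its maximum.

*Proof.* It suffices to show the following: if $|U|\ge k$, $j\notin U$ and $W^U(x_U)<\lambda$, then $W^{U\cup j}(x_U,y)<\lambda$ for some $y$. For $|U|=k$ this is (3).

For $|U|>k$, choose distinct $i_0,\dots,i_k\in U$. By induction there are values $y^a$ with $W^{(U\setminus i_a)\cup j}(x,y^a)<\lambda$. Put $y=\mu(y^0,\dots,y^k)$, and fix $S\subseteq U\cup j$ with $j\in S$.

For each $a$ there is a point $p^a\in X^S$ with $W^S(p^a)<\lambda$ that agrees with $(x,y^a)$ except possibly in coordinate $i_a$. If $i_a\notin S$, take $(x,y^a)$ itself. Otherwise choose $i\in U\setminus S$ and put $S'=(S\setminus i_a)\cup i$. Then $W^{S'}(x,y^a)<\lambda$, and (3) applied to $S'$ and $i_a$ supplies the new coordinate.

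By (P2), $\mu(p^0,\dots,p^k)=(x_{S\setminus j},y)$. Hence $W^S<\lambda$ at this point. ∎

The next lemma is the reason for considering scalar subsystems: an order statistic of trajectories is again a trajectory.

**Lemma 3.** If $l$ and $g$ are $\mu$-closed, so is $V(t,\cdot)$ for every $t$.

*Proof.* Let $\gamma^a$ be an $\epsilon$-optimal strategy from $z^a$, for $a=0,\dots,k$. Given $u(\cdot)$, let $\xi^a$ be the resulting trajectories and put $\xi=\mu(\xi^0,\dots,\xi^k)$. Let $a(i,s)$ be the least index with $\xi_i^{a}(s)=\xi_i(s)$, and define
$$\gamma[u]_i(s)=\gamma^{a(i,s)}[u]_i(s).$$
This control is measurable, and $\gamma$ is nonanticipative. Two Lipschitz functions have equal derivatives almost everywhere on the set where they coincide. Therefore $\dot\xi_i=f_i(\xi_i,u_i,\gamma[u]_i)$ almost everywhere, so $\xi$ is the trajectory of $\gamma$ from $\mu(z^0,\dots,z^k)$. Since $l$ and $g$ are closed, its payoff is at most $\max_aV(t,z^a)+\epsilon$. ∎

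**Theorem 1 (exact reduction).** Consider (1) with $\mu$-closed $l$ and $g$. Then
$$V(t,z)=\max_{|S|=k}V_S(t,x_S).$$
Moreover, $(V_S)$ is the pointwise least family of bounded Lipschitz functions $W^S(t,x_S)$ that is $\mu$-closed and consistent at each time and satisfies
$$D_tW^S\ge\sum_{i\in S}H_i(x_i,D_{x_i}W^S),\qquad W^S\ge g_S,\qquad W^S(0,\cdot)\ge l_S, \tag{4}$$
with the first inequality understood in the viscosity sense.

*Proof.* The formula follows from Lemmas 1 and 3. The projections $V_S$ are bounded, Lipschitz, closed and consistent, and they satisfy the last two inequalities in (4). By (2), for every constant $u$,
$$V(t+\tau,z)\ge\inf_{\mathcal R_\tau(z,u)}V(t,\cdot)\ge\inf_{\mathcal R_\tau(z,u)_S}V_S(t,\cdot).$$
The right side depends on $z$ only through $x_S$. Minimizing over the other coordinates gives (iii) for $V_S$, and hence the first inequality in (4).

Now let $(W^S)$ be any family as in the statement, and put $W=\max_SW^S$. By Lemma 2, the $W^S$ are the projections of $W$. Lemma 1, followed by (iii) in dimension $k$, gives
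$$\inf_{\mathcal R_\tau(z,u)}W(t,\cdot)=\max_S\inf_{\mathcal R_\tau(z,u)_S}W^S(t,\cdot)\le W(t+\tau,z).$$
Thus $W$ satisfies (iii), and therefore (ii), in dimension $N$. Lemma 1 also gives $W\ge g$ and $W(0,\cdot)\ge l$. Induction using (2) now yields $V(n\tau,\cdot)\le W(n\tau,\cdot)+\Lambda M\tau$. Taking $\tau=t/n$ and $n\to\infty$ gives $V\le W$, so $V_S\le W^S$. ∎

**Remark 2.** This proof does not use independence of the inputs of Player 1. They may range over any compact joint set, provided the Hamiltonian in (4) is replaced by $\max_u\sum_{i\in S}\min_{d_i}p_if_i$.

A tube involves a minimum over time, and minima do not preserve closedness in general. For box targets, however, the reduction still holds.

**Theorem 2 (tubes).** Consider (1) with $l(z)=\max_il_i(x_i)$, where the sublevel sets of each $l_i$ are intervals. Then $\bar V(t,\cdot)$ is median-closed, and
$$\bar V(t,z)=\max_{i<j}\bar V_{\{i,j\}}(t,x_i,x_j).$$

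The proof uses the discretization that we introduce next.

### C. Projected Formulation Algorithm

Choose a time step $\tau\le1$ such that $L\tau\le1$ and $T/\tau$ is an integer. Let $X=\tau^2\mathbb Z\cap[-R,R]$, and let $[\cdot]$ denote rounding to the nearest point of $X$, with ties rounded up. Define
$$f_i^A=\max_{u_i}\min_{d_i}f_i,\qquad f_i^B=\min_{u_i}\max_{d_i}f_i,$$
$$A_i(x)=[x+\tau f_i^A(x)],\qquad B_i(x)=[x+\tau f_i^B(x)].$$
The maps $A_i$ and $B_i$ are nondecreasing.

In one step of the *grid game*, Player 1 names $w\in X^N$. Player 2 then moves the state to a point of $J(z,w)=\prod_iJ_i$, where
$$J_i=X\cap\Big[\min\{A_i(x_i),\max\{B_i(x_i),w_i\}\},\ \max\{B_i(x_i),\min\{A_i(x_i),w_i\}\}\Big].$$
If $A_i\le B_i$, this lets Player 2 choose in $[A_i,B_i]$. Otherwise it lets Player 1 choose in $[B_i,A_i]$. In both cases,
$$\min J_i\le A_i(x_i),\qquad \max J_i\ge B_i(x_i), \tag{5}$$
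with equality for $w_i=\max X$ and for $w_i=\min X$, respectively. The endpoints of $J_i$ are nondecreasing in $x_i$, so (P1) gives
$$y^a\in J(z^a,w)\text{ for all }a\ \Longrightarrow\ \mu(y^0,\dots,y^k)\in J(\mu(z^0,\dots,z^k),w). \tag{6}$$

Let $\mathcal T\phi(z)=\max_w\min_{J(z,w)}\phi$. By (6), $\mathcal T$ preserves closedness. The values of the grid games are
$$V^{(0)}=\max\{l,g\},\qquad V^{(n+1)}=\max\{g,\mathcal TV^{(n)}\},$$
$$\bar V^{(0)}=l,\qquad\bar V^{(n+1)}=\min\{l,\mathcal T\bar V^{(n)}\}.$$

**Lemma 4.** There is a constant $C=C(M,L,T)$, independent of $N$, such that
$$|V^{(T/\tau)}(z)-V(T,z)|\le C\Lambda\tau$$
at all grid points with $\|z\|_\infty\le R-(M+1)T-1$. The same bound holds for $\bar V$. Closedness is not required.

*Proof.* We use control with a guide [20], running a play of the grid game alongside the true trajectory. The restriction on $z$ keeps every rounding error at most $\tau^2/2$. Let $x,\hat x$ be the $i$th components of the state and the guide at the start of a step, and let $x',\hat x'$ be these components at its end.

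To bound the continuous value from above, let Player 2 act as follows. If $x\ge\hat x$, it sets $w_i=\max X$ and answers $u_i(s)$ with a Borel minimizer of $f_i(x,u_i(s),\cdot)$. Otherwise it sets $w_i=\min X$ and uses a maximizer. It moves the guide by an optimal grid reply to $w$. In the first case,
$$x'\le x+\tau f_i^A(x)+LM\tau^2,\qquad \hat x'\ge A_i(\hat x).$$
The second case is symmetric, with $f_i^B$ and $B_i$.

To bound the continuous value from below, fix $\gamma$ and construct $u(\cdot)$ one step at a time. Player 1 names an optimal $w$ in the grid game. If $x\le\hat x$, it holds a constant $u_i$ attaining $f_i^A(x)$ and moves the guide to $\min J_i$. Then
$$x'\ge x+\tau f_i^A(x)-LM\tau^2,\qquad \hat x'\le A_i(\hat x).$$
If $x>\hat x$, it uses $f_i^B$ and $\max J_i$ instead.

In every case, the point that was ahead by $\delta=|x-\hat x|$ ends ahead by at most $(1+L\tau)\delta+(LM+1)\tau^2$, or behind by at most $(2M+1)\tau$. Hence at all sampling times
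$$\delta\le e^{LT}\big(2M+1+(LM+1)T\big)\tau .$$
Between sampling times the state moves by at most $M\tau$. The payoffs of the two plays therefore differ by at most $C\Lambda\tau$, in either game. ∎

**Lemma 5.** Under the hypothesis of Theorem 2, every $\bar V^{(n)}$ is median-closed.

*Proof.* Fix $\lambda$ and let $E_n=\{\bar V^{(n)}\le\lambda\}$. Then $E_{n+1}=E_0\cup\operatorname{Pre}(E_n)$, where
$$\operatorname{Pre}(E)=\{z:J(z,w)\text{ meets }E\text{ for every }w\}.$$
If $E_0$ is empty, so is every $E_n$. Otherwise $E_0$ is defined by inequalities $p_i\le x_i\le q_i$ with $p_i,q_i\in X$.

Call the inequality $x_i\le q_i$ *holdable* if $A_i(q_i)\le q_i$, and call $x_i\ge p_i$ holdable if $B_i(p_i)\ge p_i$. Let $P$ be the box defined by the holdable inequalities and $Q$ the box defined by the others. Thus $E_0=P\cap Q$.

By (5) and monotonicity, $P\subseteq\operatorname{Pre}(P)$. Also $\operatorname{Pre}(Q)\subseteq Q$. Indeed, if $x_i>q_i$ and $A_i(q_i)>q_i$, the choice $w_i=\max X$ keeps the component above $q_i$, and lower bounds are symmetric. Consequently $E_n\subseteq Q$ for all $n$.

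We prove by induction that the median of $z,z',z''$ lies in $E_n$ whenever $z\in P\cup E_n$ and $z',z''\in E_n$. For $n=0$ this is (P2). For the step from $n$ to $n+1$, note first that the median lies in $Q$, by (P2). If two of the three points lie in $P$, the median also lies in $P$, and hence in $E_0$. Otherwise two of the points lie in $\operatorname{Pre}(E_n)$, and the third lies in $\operatorname{Pre}(P\cup E_n)$. By (6) and the induction hypothesis, the median then lies in $\operatorname{Pre}(E_n)$. ∎

*Proof of Theorem 2.* Apply Lemmas 4 and 5 with horizon $t$ and with $R$ large. Rounding commutes with the median, so letting $\tau\to0$ shows that $\bar V(t,\cdot)$ is median-closed. Lemma 1 gives the formula. ∎

The algorithm stores only the projections of the current iterate. For $V$, suppose that $l=\max_Sl^S$ and $g=\max_Sg^S$, where $l^S$ and $g^S$ are closed functions of $x_S$. Initialize $W^S=\max\{l^S,g^S\}$ and apply step 3 below. For $\bar V$, initialize $W^S=l_S$, with projections taken on the grid. Then repeat the following $T/\tau$ times.

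1. Apply the $k$-dimensional version of $\mathcal T$ to each table $W^S$.
2. When computing $V$, set $W^S\leftarrow\max\{W^S,g^S\}$.
3. Perform the updates $W^S\leftarrow\min_{x_j}W^{S\cup j}$ until none changes a table.
4. When computing $\bar V$, set $W^S\leftarrow\min\{W^S,l_S\}$.

To verify this, suppose that the tables are the projections of a closed function $\phi$. By Lemma 1, their maximum after step 1 is $\mathcal T\phi$. Each update in step 3 keeps the tables closed, only raises entries, and leaves the overall maximum unchanged. No new values are created, so step 3 terminates. By Lemma 2, its output consists of the projections of that maximum. Finally, projection commutes with the minimum in step 4, and Lemma 5 shows that the new iterate is again closed. Thus the algorithm reproduces the $N$-dimensional grid values exactly.

### D. Computation Time and Space Complexity

**Theorem 3.** Let $l$ and $g$ be given as above, and let $0<\epsilon\le\Lambda$. Tables representing $V(T,\cdot)$ within $\epsilon$ on $[-R_0,R_0]^N$ can be computed with
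$$O\big(N^{k+1}(\Lambda/\epsilon)^{3k+1}\big)$$
arithmetic operations, comparisons, and evaluations of $f_i^A,f_i^B,l^S,g^S$. The constant depends only on $k,M,L,T,R_0$. Under the hypothesis of Theorem 2, the same holds for $\bar V$ with $k=2$.

*Proof.* By Lemma 4 and Lipschitz continuity, it suffices to take $\tau$ of order $\epsilon/\Lambda$. The grid then has $K=O(\tau^{-2})$ points per axis, and the tables have $O(N^kK^k)$ entries. In step 1, each component is moved by a single player among $O(1/\tau)$ points. This step therefore costs $O(N^k\tau^{-3k})$.

Step 3 produces the least consistent family above its input, so its updates may be made entrywise in any order. Scan the entries in decreasing order of their initial value $\lambda$, and mark each unmarked entry with final value $\lambda$. When an entry is marked, block the $O(NK)$ assignments to $k+1$ coordinates that extend it. When all $K$ extensions of an unmarked entry in some coordinate are blocked, mark it with the current $\lambda$ as well. Using counters, this costs $O(N^{k+1}K^{k+1})$, including sorting.

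There are $O(1/\tau)$ time steps and $2k+2\le3k$, which gives the bound. ∎

Each stored time step takes $O(N^kK^k)$ numbers, compared with $K^N$ for the full formulation. The tables also yield a controller. Lemma 1 evaluates the minimum over any box, so an optimal grid reply can be found by fixing one coordinate at a time. The proof of Lemma 4 converts these replies into an $O(\epsilon)$-optimal strategy for Player 2.

### E. The Boundary of Tractability

In this subsection, all piecewise affine functions are continuous, with finitely many pieces and rational coefficients.

**Definition 2.** A *library* $\mathcal C$ is a finite set of piecewise affine functions on $\mathbb R^k$, $k\ge2$, that contains $\sigma=x_1-x_2$. Its members may ignore some of their arguments. A *constraint* is a function
$$\rho(\varphi_1(x_{i_1}),\dots,\varphi_k(x_{i_k}))-c,$$
where $\rho\in\mathcal C$, $c$ is rational, and the $\varphi_j$ are bounded, nondecreasing and piecewise affine.

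An instance of $\mathrm{Reach}(\mathcal C)$ consists of:

- dynamics $\dot x_i=c_i(x_i)+\alpha_i(x_i)u_i+\beta_i(x_i)d_i$ with $u_i,d_i\in[0,1]$, whose coefficients are piecewise affine, bounded by 1 and 1-Lipschitz;
- functions $l$ and $g$, each a maximum of finitely many constraints;
- a rational state $z\in[-1,1]^N$;
- a positive integer $q$, written in unary, that bounds the slopes of all the $\varphi_j$.

The task is to distinguish $V(1,z)\le0$ from $V(1,z)\ge1/q$.

**Theorem 4 (dichotomy).** Let $\mathcal C$ be a library. Consider three statistics: the median of three numbers, the second largest of $k+1$ numbers, and the second smallest of $k+1$ numbers.

**(a)** Suppose that all members of $\mathcal C$ are closed under the same one of these statistics. Then in every instance $V$ is the maximum of its projections of dimension at most $k$, and $\mathrm{Reach}(\mathcal C)$ is solvable in polynomial time.

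**(b)** Otherwise, $\mathrm{Reach}(\mathcal C)$ is PSPACE-complete, even without a state constraint. Moreover, for every $p$, some instance has a reachable set that differs from the intersection of the back-projections of its $p$-dimensional projections.

For the proof, let $\operatorname{ramp}(x;a,b)$ equal 0 for $x\le a$, equal 1 for $x\ge b$, and be affine in between.

Call a Boolean clause in variables $v$ *expressible* if there are $\kappa\in(0,\frac12]$ and finitely many constraints with the two properties below. The constraints involve $v$ and auxiliary variables, all ranging over $[0,1]$.

- **(E1)** Every satisfying 0/1 assignment extends to a point at which all constraints are at most 0.
- **(E2)** If all constraints are below $\kappa$, then rounding $v$ gives a satisfying assignment. Here $\frac12$ rounds to 1.

The function $\sigma$ can force a variable to be 0 or 1, so subclauses of expressible clauses are expressible. So is the resolvent of two expressible clauses that share only their pivot variable: treat the pivot as auxiliary.

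**Lemma 6.** In case (b), one of the clauses $\neg v_0\vee v_1\vee v_2$ and $v_0\vee\neg v_1\vee\neg v_2$ is expressible.

*Proof.* Let $\mu$ be any of the three statistics. Some $\rho\in\mathcal C$ is not $\mu$-closed. By continuity, there are rational points $p^a$ and a rational $c$ with
$$\rho(p^a)\le c<\rho(m),\qquad m=\mu(p^0,p^1,\dots).$$
After an increasing affine rescaling, these points lie in $[0,1]^k$.

A *literal* is a pair $(j,+)$ or $(j,-)$. Call a set $D$ of literals *$\theta$-valid* if every $x\in[0,1]^k$ with $\rho(x)\le c+\theta$ satisfies $\pm(x_j-m_j)>\theta$ for some $(j,\pm)\in D$. The set of all literals is valid for small $\theta>0$. The finite collection of valid sets grows as $\theta$ decreases, so it is constant on some interval $(0,2\theta]$ with $\theta$ rational. Let $D$ be a minimal member of this collection.

Give each literal of $D$ its own Boolean variable. Form the clause in which each $v_{j,+}$ appears positively and each $v_{j,-}$ appears negated. We claim that it is expressed by $\rho(x)-c-\theta$ together with the constraints
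$$\operatorname{ramp}(x_j-m_j;\theta,2\theta)-v_{j,+},\qquad v_{j,-}-\big(1-\operatorname{ramp}(m_j-x_j;\theta,2\theta)\big),$$
one for each literal of $D$. These are instances of $\sigma$.

For (E2), take $\kappa=\min\{\theta,\frac12\}$. Validity at $2\theta$ makes some ramp equal to 1, so the corresponding literal rounds to true. For (E1), choose a true literal. Removing it from $D$ destroys $\theta$-validity. Hence there is an $x$ with $\rho(x)\le c+\theta$ at which all the other ramps vanish, and this $x$ satisfies every constraint.

Each point $p^a$ satisfies $\pm(p_j^a-m_j)>0$ for some literal of $D$. We count how many points one literal can account for.

- For the median, each literal accounts for at most one of the three points. Hence $|D|\ge3$.
- For the second largest, a positive literal accounts for at most one of the $k+1$ points, and a negative literal for at most $k-1$. There are at most $k$ positive literals. Hence $D$ contains two negative literals, or one negative and two positive literals.
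- For the second smallest, the same holds with the signs exchanged.

If the clause obtained from the median contains both signs, a subclause proves the lemma. Suppose that it is entirely positive. The second largest gives either the desired clause or a clause $\neg v_0\vee\neg v_3$. Resolving the latter with $v_1\vee v_2\vee v_3$ gives $\neg v_0\vee v_1\vee v_2$. The entirely negative case is symmetric. ∎

*Proof of Theorem 4.* In case (a), every constraint is closed and $\Lambda=O(q)$, so Theorems 1 and 3 apply. If the statistic is the median and $k>2$, first replace each constraint by its two-dimensional grid projections. This is exact by Lemma 1 and takes polynomial time. After the initial evaluations, table values are only compared and copied, so the bit complexity is polynomial too.

For any library, Lemma 4 reduces the problem to a game with polynomially many rounds and positions of polynomial size. Depth-first evaluation shows that it lies in PSPACE.

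Now assume (b). Reflecting all coordinates, both in the library and in the instances, exchanges the two clauses of Lemma 6. We may therefore assume that $v_0\le v_1\vee v_2$ is expressible. Identifying $v_1$ with $v_2$ expresses $v_0\le v_1$. With one auxiliary variable per gate, we can then express $v\le F$ for every monotone formula $F$, in the sense of (E1) and (E2). This takes linearly many constraints, and $\kappa$ depends only on $\mathcal C$.

**Step 1: a turn-based game.** We reduce from the PSPACE-complete problem of evaluating a quantified Boolean formula $Q_1\omega_1\cdots Q_n\omega_n\,\Psi$ [21]. Write $\Psi$ as a monotone formula in the statements "$\omega_r=b$", for $b\in\{0,1\}$.

Introduce Boolean variables $Y_r^b$ and $Z_r^b$. Let $F_r=Y_r^0\vee Y_r^1$ if $Q_r=\exists$, and $F_r=Y_r^0\wedge Y_r^1$ if $Q_r=\forall$. Let $F_{n+1}$ be $\Psi$ with each statement "$\omega_r=b$" replaced by $Z_r^b$. We require
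$$F_1=1,\qquad Z_r^b\le F_{r+1}\quad\text{for all }r,b. \tag{7}$$

Fix $\nu\in[1,\frac54]$. In round $r$, Player 2 chooses $y_r^0,y_r^1\in[0,\nu]$, and then Player 1 chooses $w_r^0,w_r^1\in[0,\nu]$. Put $\eta_r^b=y_r^b+w_r^b$. After round $n$, Player 2 chooses $Y$, $Z$ and all auxiliary variables in $[0,1]$. The payoff is the maximum of the constraints expressing (7) and, for every $r$ and $b$, of
$$Y_r^b-\operatorname{ramp}(\eta_r^b;\tfrac34,1),\qquad\operatorname{ramp}(\eta_r^b;\tfrac32,\tfrac74)-Z_r^b,\qquad Z_r^b-\operatorname{ramp}(\eta_r^b;\tfrac54,\tfrac32). \tag{8}$$

*Suppose that the formula is true.* Player 2 maintains a partial assignment under which the remaining formula is true. In round $r$ it chooses $y_r^b=1$ if setting $\omega_r=b$ preserves truth, and $y_r^b=0$ otherwise. It will set $Y=y$, and $Z_r^b=1$ exactly when $\eta_r^b\ge\frac32$. All terms of (8) are then at most 0, and $Z_r^b=1$ implies $y_r^b=1$.

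If some $Z_r^b=1$, Player 2 assigns $\omega_r=b$ and continues. Otherwise it stops and chooses $y=0$ in all later rounds, so that all later $Z$ vanish. We have $F_r=1$ for each index $r$ reached without stopping, including $r=n+1$ by monotonicity. Hence (7) holds, and (E1) gives a payoff of at most 0.

*Suppose that the formula is false.* Player 1 maintains a partial assignment under which the remaining formula is false. In round $r$ it looks for a value $b$ that preserves falsity and has $y_r^b>\frac34$. If there is one, it assigns $\omega_r=b$ and plays $w_r^b=1$ and $w_r^{1-b}=0$. If there is none, it stops and plays $w=0$ from that round on.

Assume that the payoff is below $\kappa$, and round all Boolean variables. By (E2), (7) holds. By (8), each completed round has $Z_r^{\omega_r}=1$ and $Z_r^{1-\omega_r}=0$, and thus forces $F_{r+1}=1$. If Player 1 stops in round $r$, then (8) gives $Y_r^b=0$ for every $b$ that preserves falsity, so $F_r=0$. If it never stops, then $F_{n+1}=0$. Both cases contradict (7), so the payoff is at least $\kappa$.

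**Step 2: time-invariant dynamics.** Let $\Delta=1/(8n+4)$. For $1\le j\le2n+1$, let $\chi_j$ be the tent function of height $\Delta$ supported on $[(4j-3)\Delta,(4j-1)\Delta]$. Represent each $\eta_r^b$ by a component
$$\dot x=1+\chi_{2r}(x)u+\chi_{2r-1}(x)d,$$
and each remaining variable by a component $\dot x=1+\chi_{2n+1}(x)d$. All components start at 0.

The lead $x(s)-s$ changes only while a tent is being crossed. One crossing increases it by an amount in $[0,\delta]$, where
$$\delta=\int\frac{\chi_j(x)}{1+\chi_j(x)}\,dx,$$
and constant inputs attain every such amount. Put $\delta_0=\Delta^2/(1+\Delta)$. Then $\delta_0\le\delta\le\Delta^2$, so $\nu=\delta/\delta_0$ lies in $[1,\frac54]$.

The lead never exceeds $2\Delta^2\le\Delta$. Tent $j$ is therefore crossed within the time slot $[4(j-1)\Delta,4j\Delta]$, and the players act in the order of Step 1. Read $\eta_r^b$ as $(x(1)-1)/\delta_0$, and read the other variables in the same way, clipped to $[0,1]$. Let $l$ be the payoff of Step 1, and let $g=-1$.

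The strategy of Player 2 in Step 1 is nonanticipative. The strategy of Player 1 defines a control against any $\gamma$, one slot at a time. Hence $V(1,0)\le0$ if the formula is true, and $V(1,0)\ge\kappa$ if it is false. All slopes are $O(n^2)$, so we may take $q=O(n^2)$ with $q\ge1/\kappa$. This proves hardness.

**Step 3: failure of projections.** Take motionless components $v_0,\dots,v_p$, and let $l$ express $v_0\le v_1\vee\dots\vee v_p$. Represent the auxiliary variables as in Step 2, starting at 0. The state with $v=(1,0,\dots,0)$ has value at least $\kappa$. Flipping any single $v_i$ gives a state with value at most 0. Any $p$ coordinates omit some $v_i$, so every $p$-dimensional projection of this losing state belongs to the corresponding projection of the reachable set. ∎

**Corollary 1.** If nonlinear subsystems of dimension two are allowed, with uniformly bounded and Lipschitz dynamics, then the problem is PSPACE-hard for the library $\{\sigma\}$.

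*Proof.* Let $\psi$ be the $C^1$ function supported on $[1,1+\delta_0]$ whose second derivative equals $1,-1,-1,1$ on the four quarters of that interval. Extend an auxiliary component $x$ of Step 2 by a second state $\tilde x$, with $\dot{\tilde x}=\psi'(x)\dot x$ and $\tilde x(0)=0$. Then $\tilde x=\psi(x)$.

Let $v$ be the variable read from $x$, and put $\tilde v=\operatorname{ramp}(\tilde x(1);0,\delta_0^2/32)$. Then $\tilde v=1$ for $v\in[\frac14,\frac34]$, and $\tilde v=0$ for $v\in\{0,1\}$. The constraints
$$v_0-\operatorname{ramp}(v;\tfrac14,\tfrac12),\qquad\operatorname{ramp}(v;\tfrac12,\tfrac34)-v_1,\qquad\tilde v-v_2$$
express $\neg v_0\vee v_1\vee v_2$ with $\kappa=\frac12$. For (E1), take $v=0$, $1$ or $\frac12$, according to which literal is true. For (E2), the inequalities $v_0\ge\frac12>v_1$ force $\frac14<v<\frac34$, and hence $v_2>\frac12$. Steps 1 and 2 now apply, with slopes $O(n^4)$. ∎

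## IV. 3D Simultaneous Arrival

This example shows that the projections in Theorem 2 cannot be replaced by the reconstruction in [10] or by independent two-vehicle games. Consider
$$\dot x_1=\dot x_2=1,\qquad\dot x_3=\frac1{1+\beta(x_3)d+\alpha(x_3)u},\qquad u,d\in[0,1].$$
The functions $\beta$ and $\alpha$ are nonnegative and Lipschitz. They are supported on $[0,1]$ and $[1,2]$, with integrals 4 and 2, respectively. Start at the origin, let $T=9$, and for $\Theta\ge0$ take
$$l=\max\{6-x_1,\ x_2-6-\Theta,\ |x_3-3|\},$$
truncated at a large value.

Once the third vehicle has passed position 2, we have $x_3(s)=s-y-w$. Player 2 chooses the delay $y\in[0,4]$, after which Player 1 chooses $w\in[0,2]$. The target is reached exactly when $3+y+w\in[6,6+\Theta]$. The origin therefore lies in the tube if and only if $\Theta\ge2$.

The algorithm of [10] returns $\min_s\max_iU_i(s,x_i)$, where $U_i$ is the fixed-time value of subsystem $i$. At any prescribed time $s$, one of the choices $w=0$ and $w=2$ gives $|x_3(s)-3|\ge1$. That algorithm thus excludes the origin for every $\Theta$.

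On the other hand, Player 2 wins each of the three two-vehicle games for every $\Theta$. It uses $s=6$ for the pair $(1,2)$, $y=3$ for $(1,3)$, and $y=0$ for $(2,3)$. Intersecting the three planar tubes thus always includes the origin. The algorithm of Section III-C also uses only planar tables, but exchanges information between them through (3), and it converges to the true value.

## V. $N$-Vehicle Collision Avoidance

Let $x_i$ be the position of vehicle $i$ along a fixed route, with first-order dynamics (1). Player 2 is a coordinator, and Player 1 represents disturbances and uncooperative drivers. Related coordination problems are studied in [22], [23].

Suppose that two routes conflict when $x_i\in(p_i,q_i)$ and $x_j\in(p_j,q_j)$. Giving vehicle $i$ the right of way is the constraint
$$\min\{q_i-x_i,\ x_j-p_j\}\le0.$$
This constraint is nonconvex, but it is monotone in each variable. So are minimum and maximum following distances, and requirements to pass given points by time $T$. By Remark 1 and Theorems 1 and 3, any collection of these constraints reduces exactly to planar functions, computable in $O(N^3(\Lambda/\epsilon)^7)$ operations. This holds even if every pair of vehicles interacts.

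If the right of way is not assigned, the constraint has the shape $\rho=1-\max\{|x|,|y|\}$. The points $(-1,0)$, $(1,0)$ and $(0,1)$ satisfy it, while their median does not. For $k=2$ the three statistics coincide, so the library $\{\sigma,\rho\}$ is PSPACE-complete.

Convexity of the constraints does not prevent hardness. The linear inequality $x_1\le x_2+x_3$ holds at $(0,0,0)$, $(1,1,0)$ and $(1,0,1)$, but fails at their median $(1,0,0)$. This point is also the second largest of four when the first point is repeated, and the second smallest when the last is repeated. The library $\{\sigma,\ x_1-x_2-x_3\}$ is therefore PSPACE-complete as well.

## VI. Conclusions and Future Work

For decoupled scalar subsystems, closure under an inner order statistic passes from the target and constraints to the value function. This gives an exact HJ formulation in fixed dimension, and a polynomial-time algorithm that also covers the tube of a box. For the libraries of Definition 2, these are the only tractable cases unless P = PSPACE.

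Several questions remain open. The accuracy exponent in Theorem 3 has not been optimized, and the algorithm has not been tested numerically. Theorem 4 classifies fixed-time problems with state constraints, and we do not have a corresponding classification for tubes. Finally, unless P = PSPACE, Corollary 1 excludes a polynomial algorithm for general planar subsystems, but it leaves room for special families such as identical double integrators.
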